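\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ninfty}{\mathbb N^{\infty}}
\newcommand{\game}{\mathcal G}
\newcommand{\cur}{\mathcal H}
\newcommand{\VMin}{V_{\mathrm{Min}}}
\newcommand{\VMax}{V_{\mathrm{Max}}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\summ}{\mathrm{sum}}
\algdef{SE}[DOWHILE]{Do}{doWhile}{\algorithmicdo}[1]{\algorithmicwhile\ #1}

\begin{document}
\title{Fast value iteration for energy games:\\ A proof one strategy at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fast value iteration, one strategy at a time}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
We revisit fast value iteration, a scheme of Cadilhac, Casares and Ohlmann that solves an energy game by repeatedly reweighting it with potentials supplied by a subroutine.
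Their main theorem says that if the subroutine is sound and complete, then on a game with $n$ vertices and integer weights of largest absolute value $W\geq 1$, the scheme returns the energy values within $n^2W$ iterations.
We give a proof of about one page that invokes no earlier result.
It fixes an arbitrary positional strategy of the minimiser and checks that the accumulated potential never exceeds the longest-path weights under that strategy.
It needs no determinacy theorem, no formula for the values of a reweighted game and no fixpoint characterisation of the values.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\paragraph{Energy games.}
Two players, Min and Max, build an infinite path in a finite graph with integer edge weights, the owner of the current vertex choosing the next edge.
Min pays the supremum of the partial sums of the weights.
The least payment that she can guarantee from a vertex is its \emph{energy value}.
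These games are positionally determined~\cite{BFLMS08}, and the vertices of finite energy value are those of non-positive mean-payoff value~\cite{BCDGR11}.
For this reason many algorithms for mean-payoff games work by computing energy values.

\paragraph{Fast value iteration.}
Cadilhac, Casares and Ohlmann~\cite{CCO25} found a common form for several of them, including those of Gurvich, Karzanov and Khachiyan~\cite{GKK88} and Brim et al.~\cite{BCDGR11}, and versions of those of Schewe~\cite{Schewe08} and Benerecetti et al.~\cite{BDM20}.
In each iteration a subroutine proposes a potential, the game is reweighted accordingly, and the vertices whose accumulated potential is too large are deleted along with their attractor.
The subroutine must be \emph{sound} (it never exceeds the current energy values) and \emph{complete} (it returns zero only if these values are all zero).
The main theorem of~\cite{CCO25} is that under these two conditions the accumulated potential reaches the energy values of the input in pseudopolynomially many iterations.

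\paragraph{Known proofs.}
The proof in~\cite{CCO25} follows the values from one game to the next.
Its core is the \emph{update identity}: reweighting by a potential that is at most the energy values lowers them by exactly that potential.
The identity is proved using optimal strategies of both players, which come from positional determinacy, extended to games with infinite weights.
Further statements then deal with composing potentials, bounding finite values and deleting attractors.
Forms of the identity also appear in the work of Chatterjee et al.~\cite{CHKN14} and of Ohlmann~\cite{Ohlmann21}.
A second route to it goes through the description of the energy values as the least solution of a system of local inequalities~\cite{LP07,BCDGR11}.

\subsubsection*{Contributions.} We prove the theorem without the update identity and without either of the results behind it.

\paragraph{(1) A proof by a single invariant.}
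Fix any positional strategy of Min, good or bad, and let $e(v)$ be the supremum of the weights of the paths from $v$ that it allows.
We show that the accumulated potential stays below $e$.
The function $e$ depends only on the input and the strategy, so nothing has to be carried from one game to the next.
Its triangle inequality accounts for the reweighting, the deletion threshold and the attractor.
The ingredients are classical facts about path weights and potentials, going back to Gallai~\cite{Gallai58}; our contribution is to show that they suffice.
Section~\ref{sec:comparison} says what is shared with the earlier proofs and what is dropped.

\paragraph{(2) The exact worst case.}
Counting carefully gives at most $n((n-1)W+1)$ iterations, where $n$ is the number of vertices and $W$ the largest absolute weight.
For $W\geq1$ this is at most the bound $n^2W$ of~\cite{CCO25}, and some sound and complete subroutine attains it (Example~\ref{ex:tight}).

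\section{Preliminaries}\label{sec:preliminaries}

A \emph{game} $\game$ consists of a nonempty finite directed graph $(V,E)$ in which every vertex has a successor, weights $w\colon E\to\Z$, and a partition of $V$ into Min vertices $\VMin$ and Max vertices $\VMax$.
We write $\summ_\game(\pi)$ for the total weight of a finite path $\pi$.
The empty path at a vertex is allowed and has weight $0$.
We put $\Ninfty=\mathbb N\cup\{\infty\}$ and compare functions pointwise.

A (positional) \emph{strategy} $\sigma$ for Min selects one outgoing edge at each Min vertex.
A \emph{$\sigma$-path} is a path that leaves Min vertices only by selected edges.
The energy of $\sigma$ at $v$ and the \emph{energy value} of $v$ are the elements of $\Ninfty$ given by
\begin{align*}
 \En^\sigma_\game(v)&=\sup\{\summ_\game(\pi)\mid \pi\text{ is a finite $\sigma$-path from }v\},\\
 \En_\game(v)&=\min_\sigma \En^\sigma_\game(v).
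\end{align*}

\begin{remark}\label{rem:value}
This is the function $\En_\game$ of~\cite{CCO25}.
There it is introduced as the common value of four expressions.
One of them is the infimum over positional $\sigma$ of the supremum of the partial sums along infinite $\sigma$-paths, which is the formula above.
We make no use of the other three.
For readers who start from another definition, Appendix~\ref{app:value} proves the equivalence.
\end{remark}

\paragraph{Attractors.}
For $S\subseteq V$, Max's \emph{attractor} $A=\Attr_\game(S)$ is built from $S$ by repeatedly adding a Max vertex with some successor in the set, or a Min vertex with all its successors in the set.
It consists of the vertices from which Max can force a visit to $S$.
By construction, a Min vertex outside $A$ has a successor outside $A$, and a Max vertex outside $A$ has all its successors outside $A$.
In particular, deleting $A$ leaves a game $\game\setminus A$, unless it leaves nothing.

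\section{Fast value iteration: A direct proof}\label{sec:main}

\subsection{Potential reductions}

A \emph{potential} is a function $\phi\colon V\to\Ninfty$.
The reduced game $\game_\phi$ has the same graph and owners as $\game$, and gives an edge $vv'$ the weight
\[
 w_\phi(vv')=w(vv')+\phi(v')-\phi(v).
\]
If $\phi$ is infinite at $v$ or $v'$, this weight is declared to be $\infty$.
The algorithm below deletes such edges before their weights are read.

\subsection{The meta-algorithm}

A \emph{potential assigner} $\Psi$ maps each game $\cur$ to a potential $\Psi(\cur)$ on its vertices.
It is \emph{sound} if $\Psi(\cur)\leq\En_\cur$ for all $\cur$, and \emph{complete} if $\Psi(\cur)=0$ implies $\En_\cur=0$ for all $\cur$.
Algorithm~\ref{alg:fvi} is the algorithm of~\cite{CCO25}, with the current game named $\cur$ so that $\game$ always denotes the input.

\begin{algorithm}[ht]
\caption{Fast value iteration with assigner $\Psi$~\cite{CCO25}.}\label{alg:fvi}
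\begin{algorithmic}[1]
 \Statex \textbf{Input:} a game $\game$; let $n=|V|$, $W=\max_{E}|w|$ and $B=(n-1)W$
 \State $\Phi\gets0$; $\cur\gets\game$
 \Do
  \State $\phi\gets\Psi(\cur)$
  \State $\Phi(v)\gets\Phi(v)+\phi(v)$ for each vertex $v$ of $\cur$\label{line:add}
  \State $\cur\gets\cur_\phi$\label{line:reduce}
  \State $A\gets\Attr_\cur(\{v\text{ in }\cur\mid\Phi(v)>B\})$\label{line:attr}
  \State $\Phi(v)\gets\infty$ for each $v\in A$\label{line:infty}
  \State $\cur\gets\cur\setminus A$\label{line:delete}
 \doWhile{$\phi\neq0$ and $\cur\neq\emptyset$}
 \State \Return $\Phi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cadilhac, Casares and Ohlmann~\cite{CCO25}]\label{thm:main}
If $\Psi$ is sound and complete, then on every game $\game$, Algorithm~\ref{alg:fvi} halts and outputs $\En_\game$.
It performs at most $n((n-1)W+1)$ iterations, hence at most $n^2W$ if $W\geq1$.
\end{theorem}

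The bound stated in~\cite{CCO25} is $n^2W$.
It tacitly assumes $W\geq1$, since the loop always runs at least once.
If $W=0$, soundness gives $\Psi(\game)=0$ and there is exactly one iteration.

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Let $U$ be the vertex set of $\cur$.
Before and after each iteration:
\begin{enumerate}
 \item[(a)] $\Phi\leq B$ on $U$, and $\Phi=\infty$ outside $U$ (lines~\ref{line:attr}--\ref{line:delete});
 \item[(b)] no edge of $\game$ leaves $U$ from a Max vertex (only attractors are deleted);
 \item[(c)] $\cur$ is the restriction of $\game_\Phi$ to $U$ (lines~\ref{line:add} and~\ref{line:reduce}).
\end{enumerate}
By (c), the weights along a path $\pi$ from $v$ to $u$ in $\cur$ telescope to
\begin{equation}\label{eq:telescope}
 \summ_\cur(\pi)=\summ_\game(\pi)+\Phi(u)-\Phi(v).
\end{equation}

\paragraph{Termination.}
The integer $\sum_{v\in V}\min(\Phi(v),B+1)$ starts at $0$.
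By (a), it grows in every iteration with $\phi\neq0$, and it is less than $n(B+1)$ while $U\neq\emptyset$.
So if an $i$-th iteration begins, then $i-1<n(B+1)$, that is, $i\leq n(B+1)=n^2W-n(W-1)$.

\paragraph{Soundness gives $\Phi\leq\En_\game$.}
Fix any strategy $\sigma$ for Min in $\game$.
Let $e=\En^\sigma_\game$ and $F=\{v\mid e(v)<\infty\}$.
Since $\sigma$-paths can be concatenated, every $\sigma$-path $\pi$ from $v$ to $u$ satisfies
\begin{equation}\label{eq:triangle}
 \summ_\game(\pi)+e(u)\leq e(v).
\end{equation}
Hence a $\sigma$-path from $F$ stays in $F$, and each cycle on it has weight at most $0$ (take $u=v$).
Cutting out its cycles therefore does not lower its weight, and leaves at most $n-1$ edges.
So $e\leq B$ on $F$.

We claim that $\Phi\leq e$ throughout.
This is true initially; suppose it is true when an iteration begins.
Then $F\subseteq U$ by (a), so Min has a strategy in $\cur$ that agrees with $\sigma$ on $F$.
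Any path $\pi$ that it allows from $v\in F$ to a vertex $u$ is a $\sigma$-path, and \eqref{eq:telescope} and~\eqref{eq:triangle} give
\[
 \summ_\cur(\pi)\ \leq\ \summ_\game(\pi)+e(u)-\Phi(v)\ \leq\ e(v)-\Phi(v).
\]
By soundness, $\phi(v)\leq\En_\cur(v)\leq e(v)-\Phi(v)$.
Thus after line~\ref{line:add} we still have $\Phi\leq e\leq B$ on $F$.
The target set of line~\ref{line:attr} therefore misses $F$, and so does its attractor $A$, because $\sigma$ keeps the play in $F$.
Line~\ref{line:infty} then only affects vertices with $e=\infty$, which proves the claim.
As $\sigma$ was arbitrary, $\Phi\leq\En_\game$.

\paragraph{Completeness gives $\En_\game\leq\Phi$ at the end.}
Consider the final state.
By (a), we need only treat $v\in U$.
If there is such a vertex, the last iteration had $\phi=0$ and changed nothing, so $\En_\cur=0$ by completeness.
Take a strategy $\sigma$ in $\cur$ with $\En^\sigma_\cur(v)=0$ and extend it arbitrarily to $\game$.
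By (b), every $\sigma$-path $\pi$ of $\game$ from $v$ to a vertex $u$ lies in $\cur$, and \eqref{eq:telescope} gives
\[
 \summ_\game(\pi)\ =\ \summ_\cur(\pi)-\Phi(u)+\Phi(v)\ \leq\ \Phi(v).
\]
Hence $\En_\game(v)\leq\En_\game^\sigma(v)\leq\Phi(v)$. \qed

\section{Tightness and comparisons}\label{sec:comparison}

\subsection{The worst case}

Soundness and completeness alone do not allow a better count.

\begin{example}\label{ex:tight}
Order the vertices, and let $\Psi$ assign $1$ to the first vertex of positive energy value, if there is one, and $0$ to all other vertices.
This assigner is sound and complete.
Take $n$ vertices whose only edges are self-loops of weight $W\geq1$.
Finite potentials do not change these weights, so each iteration adds $1$ to $\Phi$ at one vertex.
A vertex is deleted exactly when its potential reaches $B+1$.
There are thus $n((n-1)W+1)$ iterations.
\end{example}

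\subsection{Comparison with the original proof}

The argument of~\cite[Sect.~3.2 and App.~A.1]{CCO25}, the only earlier proof we know of the theorem as stated, is an induction resting on six statements:
\begin{enumerate}
 \item positional determinacy, quoted from the literature and also used with infinite weights;
 \item the bound $(n-1)W$ on finite values, quoted as a consequence of determinacy;
 \item an inequality for the paths allowed by a strategy that is optimal from every vertex;
 \item the update identity $\En_\game=\phi+\En_{\game_\phi}$ for $\phi\leq\En_\game$, proved in three parts, which use optimal strategies of Max in $\game$, of Min in $\game$ and of Min in $\game_\phi$;
 \item the fact that successive sound potentials add up to a sound potential;
 \item a comparison of the values before and after deleting an attractor.
\end{enumerate}

Our two estimates on path weights have counterparts in the proof of item~4, and the termination argument is the usual one.
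The difference lies in comparing $\Phi$ with $\En^\sigma_\game$ instead of $\En_\game$.
For $\En_\game$, the triangle inequality is item~3, and it requires a single strategy that is optimal everywhere.
For $\En_\game^\sigma$ it is~\eqref{eq:triangle}, which holds by concatenation and also yields the bound of item~2.
We minimise over $\sigma$ only after the induction, separately at each vertex, so item~1 is not needed.

Items 4--6 are not needed either.
An iteration only calls for an upper bound on $\En_\cur$ over $F$, and deletions never touch $F$.
The opposite inequality is required once, at the end, when $\En_\cur=0$.
Finally, vertices of infinite value take no separate argument, because the invariant says nothing outside $F$.
In particular we never construct a strategy for Max.

\subsection{Comparison with progress measures}

Call a potential $f$ a \emph{progress measure} if $f(v)\geq w(vv')+f(v')$ holds for some edge out of each Min vertex and for all edges out of each Max vertex.
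The energy values form the least progress measure~\cite{BCDGR11}; see also~\cite{LP07}.
One can assemble a second proof of Theorem~\ref{thm:main} from this fact.
Translating progress measures between $\game$ and $\game_\phi$ gives the update identity, as in~\cite{CHKN14}, and it remains to handle the threshold and the deleted vertices.

Our invariant is modelled on the standard principle that a least-fixpoint iteration stays below every solution, and $e$ is indeed a progress measure.
However, a self-contained proof along that route must first establish both directions of the characterisation.
This already takes a telescoping argument and an inequality like~\eqref{eq:triangle}, and the threshold still needs its own argument.
Section~\ref{subsec:proof} applies these facts to the algorithm directly, and so does without the local inequalities, their least solution and the translation between games.

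\section{Conclusion and future work}

For sound and complete assigners, the correctness of fast value iteration follows from a telescoping sum and the triangle inequality for longest paths.

\paragraph{Varying the assigner.}
The proof uses soundness only on the games met during the run, and completeness only on the last of them.
It therefore applies verbatim if the assigner changes between iterations.
It also covers assigners that are sound and complete only on a class of games closed under finite potential reductions and subgames, provided the input is in that class.
The games without a simple cycle of weight zero, used in~\cite{CCO25}, form such a class.

\paragraph{Alternating algorithms.}
Cadilhac, Casares and Ohlmann ask whether the variant that alternates between an assigner and its dual terminates on that class.
There $\Phi$ moves both up and down, so our counting argument does not apply, and we do not answer their question.

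\appendix
\section{Other definitions of the value}\label{app:value}

The proof of Theorem~\ref{thm:main} does not use this appendix.
It shows that the value is the same when defined from Max's side or by strategies with memory.
The statement is known, and so are the tools: value iteration, and the predecessor argument from the analysis of the Bellman--Ford algorithm.
Strategies $\tau$ for Max and $\tau$-paths are defined as for Min.
The energy of an infinite path is the supremum of the weights of its finite prefixes.

\begin{proposition}[\cite{BFLMS08}]
In every game $\game$ there are positional strategies $\sigma$ for Min and $\tau$ for Max such that, from each vertex $v$, all infinite $\sigma$-paths have energy at most $\En_\game(v)$ and all infinite $\tau$-paths have energy at least $\En_\game(v)$.
\end{proposition}

\begin{proof}
Let $x_0=0$ and
\[
 x_{k+1}(v)=\max\Bigl(0,\ \operatorname*{opt}_{vv'\in E}\bigl(w(vv')+x_k(v')\bigr)\Bigr),
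\]
where $\operatorname{opt}$ is $\min$ at Min vertices and $\max$ at Max vertices.
The sequence is non-decreasing, and its limit $x\colon V\to\Ninfty$ is a fixpoint of this recurrence.
Let $\sigma$ select edges minimising $w(vv')+x(v')$.
Every edge $vv'$ of a $\sigma$-path satisfies $w(vv')+x(v')\leq x(v)$, and summing gives $\En_\game\leq\En^\sigma_\game\leq x$.

Now fix $k$, and let $t(v)$ be the least $t$ with $x_t(v)=x_k(v)$.
At each Max vertex with $x_k(v)>0$, let $\tau_k$ select an edge attaining the maximum that defines $x_{t(v)}(v)$; elsewhere it is arbitrary.
Every edge $vv'$ of a $\tau_k$-path with $x_k(v)>0$ satisfies
\[
 x_k(v)\ \leq\ w(vv')+x_{t(v)-1}(v')\ \leq\ w(vv')+x_k(v'),
\]
and the second inequality is strict unless $t(v')<t(v)$.
Sum these inequalities along an infinite $\tau_k$-path from $v$.
If the path meets a vertex where $x_k=0$, its prefix up to the first such vertex has weight at least $x_k(v)$.
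Otherwise infinitely many of the inequalities are strict, since $t$ cannot decrease forever.
As all terms are integers and $x_k$ is bounded, the energy is then infinite.
In both cases the energy is at least $x_k(v)$.

Some strategy $\tau$ equals $\tau_k$ for infinitely many $k$, and so guarantees energy at least $x(v)$ from every $v$.
Playing it against any strategy of Min shows that $\En_\game\geq x$.
Hence $\En_\game=\En_\game^\sigma=x$, and $\sigma$ and $\tau$ are as required. \qed
\end{proof}

\end{document}
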